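# The Data Cost of Efficient Learning from Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal Bayesian agent can learn from a random ReLU network with $P$ weights using about $P$ samples, and experiments have suggested that stochastic gradient descent does nearly as well. We show that, under the tensor PCA conjecture, no polynomial-time agent can do so in general. For every fixed depth and every $\delta>0$, we give an environment with independent weights and isotropic inputs in which the optimal agent needs at most $P^{1+\delta}$ samples, while every efficient agent needs $P^{4/3-\delta}$ to reach the same error. We then study one hidden layer of width $N=d^\alpha$, with $\alpha>1$ not an integer, and with Gaussian weights and inputs in dimension $d$. Here we determine the limiting learning curve of low-degree agents. They do no better than kernel regression below $Nd^{\lceil\alpha\rceil}$ samples, although about $Nd$ samples suffice for the optimal agent. Above this threshold, a polynomial-time agent attains any fixed error.

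## 1 Introduction

Suppose that data is generated by a neural network with random weights. Nothing in such a network has been arranged to frustrate a learner, so one might hope that a practical algorithm needs little more data than an ideal one. Is that so?

Jeon, Zhu, and Van Roy (2022) made the question concrete. Using rate-distortion theory, they showed that an optimal agent needs $\tilde O(P/\epsilon)$ samples to reach error $\epsilon$ on a ReLU network with $P$ independent weights. They also observed that stochastic gradient descent (SGD) tracks this bound on single-hidden-layer networks with width and input dimension up to 128. In a companion paper, Zhu, Jeon, and Van Roy (2022) ask whether SGD is near optimal, and attribute the pessimism of computational theory to its focus on worst cases.

Most known lower bounds do rely on an adversary. Goel et al. (2020), Diakonikolas et al. (2020), and Li et al. (2024) design the weights. Daniely and Vardi (2020) allow random weights, but choose the input distribution after seeing them. When the input distribution is fixed first, Daniely et al. (2023) learn random networks to any fixed accuracy in polynomial time, with a sample size far above $P$.

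There is also evidence of difficulty on average. Mondelli and Montanari (2018) relate networks with polynomial activations to a conjecture on tensor decomposition, a problem for which Wein (2023) proves low-degree lower bounds. Aubin et al. (2018) and Defilippis et al. (2026) exhibit gaps for message passing when the width is held fixed as the dimension grows. These results do not give a lower bound against all efficient agents for a random ReLU network.

In this paper, **we prove that, under the tensor PCA conjecture, random ReLU networks of every fixed depth can require polynomially more data from an efficient agent than from the optimal one** (Theorem 6). The bound applies to SGD on any student of polynomial size, run for polynomially many steps. The proof plants a single unknown neuron in a random network. The low frequencies of a ReLU would normally reveal this neuron. We show that an undetectable change to the other neurons can supply those frequencies, and that the remaining ones can be manufactured from a spiked tensor.

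That theorem uses categorical inputs and signs as first-layer weights. For Gaussian weights and inputs, **we determine the limiting learning curve of low-degree agents at widths $d^\alpha$, for every non-integer $\alpha>1$, and we attain it in polynomial time** (Theorem 13). This result is unconditional. Its threshold is at least quadratic in the width, whereas the information-theoretic bound is linear. Low-degree bounds need not extend to all efficient algorithms (Mao, 2026), so we also give a reduction to the Gaussian environment from a single-index problem (Theorem 15).

## 2 Environments, Agents, and Error

### 2.1 Environment

An environment with $K\ge1$ hidden layers is identified by
$$f(x)=F\big(\mathrm{ReLU}(A_1^\top x),\ldots,\mathrm{ReLU}(A_N^\top x)\big),\qquad x\in\mathbb R^d.$$
The vectors $A_i$ are iid. The function $F$ is an independent bias-free ReLU network with $K-1$ hidden layers of width $d$, a linear scalar output, and independent $\mathcal N(0,1/\text{fan-in})$ weights. We take $N\ge d$, so there are $P\asymp Nd$ weights. We study two cases.

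- **Categorical environment.** Here $d=kp$ and the coordinates form $k$ blocks of size $p$. Independently in each block, the input $X$ has one nonzero entry, with uniform position and value $\pm\sqrt p$ with uniform sign. Each $A_i$ is uniform on $\{\pm d^{-1/2}\}^d$.
- **Gaussian environment.** Here $K=1$, $X\sim\mathcal N(0,I_d)$, and $A_i\sim\mathcal N(0,I_d/d)$.

In both, $\mathbb E[XX^\top]=I_d$, and the weights have the independence, means, and variances of the independent prior of Jeon et al.

Write $A_i=\lambda_iw_i$ with $\lambda_i=\|A_i\|$. Let $g_i/\sqrt N$ be the outgoing weights of neuron $i$, so that $g_i$ is standard Gaussian, and let $b_i=\lambda_ig_i$. The next layer receives $N^{-1/2}\sum_ib_i\,\mathrm{ReLU}(w_i^\top x)$.

### 2.2 Agents and Error

An agent observes iid inputs $X_1,\ldots,X_T$ and labels $Y_t=f(X_t)+\sigma Z_t$, where the $Z_t$ are independent standard Gaussians and $\sigma>0$ is fixed. It returns a function $\hat f$. Its **error** is
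$$\mathcal L=\mathbb E\big[(\hat f(X_0)-f(X_0))^2\big],$$
where $X_0$ is a fresh input and the expectation includes the weights.

An agent is **efficient** if $\hat f$ is produced and evaluated in randomized polynomial time. As is customary, we allow real arithmetic and Gaussian sampling. An agent has **degree $D$** if $\hat f(X_0)$ is a polynomial of degree at most $D$ in the labels, whose coefficients are arbitrary functions of $X_0,\ldots,X_T$.

Throughout, $d$ is large and $N,T$ are polynomial in $d$. Constants $C,c>0$ may depend on fixed parameters, but not on $d$ or $D$. An event holds *overwhelmingly* if it fails with probability $d^{-\omega(1)}$. Norms and inner products of functions are in $L^2(X)$. Tensor norms are Euclidean, and unmarked matrix norms are operator norms.

For a vector, $|u|=\|u\|/\sqrt{\dim u}$. A Gaussian layer $W$ satisfies
$$\mathbb E\,|\mathrm{ReLU}(Wu)-\mathrm{ReLU}(Wu')|^2\le\mathbb E\,|Wu-Wu'|^2=|u-u'|^2.\tag{1}$$

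### 2.3 The Optimal Agent

We use two results of Jeon et al. (2022). For any proxy of the environment, the cumulative expected KL error of the posterior predictive over $T$ steps is at most the proxy's rate plus $T$ times its distortion. The expected KL error per step is nonincreasing.

**Lemma 1 (error of the optimal agent).** *In both environments, the optimal agent has $\mathcal L\le d^{o(1)}P/T$.*

**Proof.** Form a proxy by keeping sign weights exactly and replacing each Gaussian weight $\vartheta$ by $\sqrt{1-1/T}\,\vartheta+\vartheta'/\sqrt T$, where $\vartheta'$ is an independent copy. The rate is at most $P\ln(2T)$. Changing one layer at a time and applying (1) bounds the distortion by $C/T$. The KL error after $T$ samples is therefore at most $CP\ln(2T)/T$.

The $L^q$ norm of $f(X_0)$ is at most $(Cq)^C$. So for $L=\ln^Cd$, the event $|f(X_0)|>L$ contributes negligibly. Predict the $\mu\in[-L,L]$ for which $\mathcal N(\mu,\sigma^2)$ is closest to the posterior predictive in Hellinger distance. Squared Hellinger distance is at most KL divergence. When $|f(X_0)|\le L$, the triangle inequality thus bounds $(\mu-f(X_0))^2$ by $CL^2$ times the KL error. ∎

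## 3 Hiding a Neuron in a Random Network

Let $\chi(w)\in\mathbb R^{n_\chi}$ be features with $\mathbb E[\chi(w_1)\chi(w_1)^\top]=I$. Define the **tail** of a neuron by
$$\tau(w,x)=\mathrm{ReLU}(w^\top x)-\mathbb E_{w'}\big[\langle\chi(w),\chi(w')\rangle\,\mathrm{ReLU}(w'^\top x)\big],\tag{2}$$
where $w'$ is distributed as $w_1$. We compare two modifications of $f$:

- $f^\tau$ replaces $\mathrm{ReLU}(w_1^\top x)$ by $\tau(w_1,x)$.
- $\tilde f$ replaces $b_i$ by $b_i-b_1\langle\chi(w_1),\chi(w_i)\rangle/(N-1)$ for each $i\ge2$, by shifting $g_i$.

The second is a ReLU network with the original architecture.

**Lemma 2 (the other neurons supply the low frequencies).** *Conditioned on $b_1$, the KL divergence of the law of the weights of $\tilde f$ from the prior is at most $Cn_\chi\|b_1\|^2/N$, and*
$$\mathbb E\|\tilde f-f^\tau\|^2\le Cn_\chi|b_1|^2/N^2.$$

**Proof.** The shifts of $g_2,\ldots,g_N$ do not depend on those Gaussians. The divergence is therefore half the expected squared length of the shift. The first claim follows because $\mathbb E\langle\chi(w_1),\chi(w_i)\rangle^2=n_\chi$ and $\mathbb E\lambda_i^{-2}\le C$.

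The inputs to the second layer of the two functions differ by $b_1/\sqrt N$ times the error made in estimating the expectation in (2) from $w_2,\ldots,w_N$. That error has mean square at most $n_\chi/(N-1)$. Now apply (1). ∎

The sampling step is the classical argument of Maurey (see Barron, 1993). Data sets generated by functions $f$ and $f'$ are at KL divergence $T\|f-f'\|^2/(2\sigma^2)$. So when $n_\chi T\ll N^2$, data generated with only the tail of a neuron passes for data from a network containing the whole neuron.

To pass the tail through later layers, we linearize. Let $f^0$ be $f$ with the first argument of $F$ set to zero. Let $\kappa(x)$ be the derivative of $F$ in that argument at that point, computed by the chain rule with $\mathrm{ReLU}'(0)=1/2$. Let $\bar\kappa$ be the same derivative with every ReLU in $F$ replaced by the identity. None of these depends on $w_1$.

**Lemma 3 (linear response through depth).** *In the categorical environment, suppose $|\tau|\le C$. For every input $x$ and fixed $q$,*
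$$\mathbb E|\kappa(x)|^q\le C_qN^{-q/2},\qquad\mathbb E\bar\kappa^2=1/N,\qquad\mathbb E[\kappa(x)\bar\kappa]=2^{1-K}/N,$$
$$\mathbb E\big(f^\tau(x)-f^0(x)-\kappa(x)\tau(w_1,x)\big)^2\le CN^{-3/2}.$$

**Proof.** Condition on $t=\tau(w_1,x)$. At a given layer, let $u$ be the activation vector of $f^0$, let $v$ be its derivative, and write the activation vector of $f^\tau$ as $u+tv+r$. At the first layer, $|v|=N^{-1/2}$ and $r=0$.

Each Gaussian layer multiplies any fixed moment of $|v|$ by at most a constant, and the linear network preserves $\mathbb E|v|^2$. This gives the first two claims. For a Gaussian row $a$ and any $\bar v$, the symmetry $a\mapsto-a$ gives
$$\mathbb E[\mathrm{ReLU}'(a^\top u)(a^\top v)(a^\top\bar v)]=\tfrac12\mathbb E[(a^\top v)(a^\top\bar v)].$$
Iterating gives the third claim.

The next remainder $r^+$ has entries bounded by $|a^\top r|+|ta^\top v|\,\mathbf 1\{|a^\top u|\le|ta^\top v|\}$. Use polar coordinates in a plane containing $u$ and $v$. The indicator confines the angle to a set of probability at most $|tv|/|u|$, independently of the radius. Hence
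$$\mathbb E|r^+|^2\le2\mathbb E|r|^2+C\,\mathbb E\big[|v|^2\min\{1,|v|/|u|\}\big].$$
By concentration, $|u|\ge c$ overwhelmingly at every layer. The last term is therefore at most $CN^{-3/2}$, and induction finishes the proof. ∎

## 4 Deep Neural Network Environments

### 4.1 Tensor PCA

**Conjecture 4 (tensor PCA).** *Fix $h\ge3$ and $\delta>0$. Let $Z\in(\mathbb R^n)^{\otimes h}$ have iid standard Gaussian entries, and let $s$ be uniform on $\{\pm1\}^n$. Every randomized polynomial-time test between $Z$ and $n^{-h/4-\delta}s^{\otimes h}+Z$ has advantage $o(1)$.*

The model is due to Montanari and Richard (2014). The conjecture is supported by sum-of-squares lower bounds (Hopkins et al., 2017) and by reductions from a hypergraph version of planted clique (Brennan and Bresler, 2020).

We need tensors of several orders that share one secret. We obtain them by contraction, as in Bresler and Harbuzova (2026). Let $s^1,\ldots,s^k\in\{\pm1\}^p$ be the first $k$ blocks of $s$, and let $s^U=\bigotimes_{a\in U}s^a$.

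**Lemma 5 (one tensor yields all even orders).** *Fix a finite list of nonempty sets $U\subseteq[k]$ of even size, with repeats allowed. Take $h=4k$ and $n=Bp$ for a large constant $B$. There is a polynomial-time map from the tensor of Conjecture 4 to tensors $\mathcal T_U$ with the following properties. Under the null, they are independent standard Gaussian tensors $Z_U$. Under the alternative, they are, jointly with $s$, within total variation $o(1)$ of $\theta_Us^U+Z_U$, for known $\theta_U\asymp p^{-|U|/4-2\delta}$.*

**Proof.** Let $\theta=n^{-k-\delta}$. For each listed $U$, reserve $4k-|U|/2$ new blocks of coordinates, and let $v$ be the tensor product of their signs. Split $U$ into equal halves $U_1,U_2$. Flattening two disjoint subtensors gives
$$M_a=\theta s^{U_a}v^\top+Z_a\in\mathbb R^{q\times Q},\qquad q=p^{|U|/2},\quad Q=p^{4k}/q.$$
Output $M_1M_2^\top(M_2M_2^\top)^{-1/2}$. The factor multiplying $M_1$ has orthonormal columns. Given $s$ and $M_2$, the output is therefore a standard Gaussian matrix plus a mean. The mean is zero under the null. Under the alternative it is
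$$\theta s^{U_1}\big(\theta\sqrt Q\,s^{U_2}+Z_2v/\sqrt Q\big)^\top(M_2M_2^\top/Q)^{-1/2}.$$
The singular values of $M_2/\sqrt Q$ are $1+O_{\mathbb P}(\sqrt{q/Q}+\theta\sqrt q)=1+O_{\mathbb P}(p^{-3k/4})$. With $\theta_U=\theta^2\sqrt Q\le1$, the mean is within Frobenius distance $O_{\mathbb P}(qp^{-3k/4}+\theta q)=o_{\mathbb P}(1)$ of $\theta_Us^U$. This gives the total variation bound. Different outputs use disjoint noise entries. ∎

### 4.2 A Sample Complexity Lower Bound for Efficient Agents

**Theorem 6 (efficient agents need polynomially more data).** *Assume Conjecture 4. Fix integers $K\ge1$ and $\ell\ge2$, and fix $0<\eta<1/3$. Consider the categorical environment with*
$$k=6\ell-4,\qquad N=\lceil p^{3\ell-2+\eta}\rceil,\qquad T=p^{4\ell-2}.$$
*Every efficient agent has $\mathcal L>p^{-2\eta}$ for all large $p$. The optimal agent attains error $p^{-2\eta}$ with $p^{3\ell-1+3\eta+o(1)}$ samples.*

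**Proof.** The last claim is Lemma 1. Suppose an efficient agent has $\mathcal L\le p^{-2\eta}$ for infinitely many $p$. We construct a test for tensor PCA with $\delta=\eta/8$. Note that $N\asymp p^{k/2+\eta}$ and $T=p^{k/2+\ell}$.

*Step 1: the tail is a sum of tensor entries.* Set $w_1=(s^1,\ldots,s^k)/\sqrt d$. Identify an input with its positions $J\in[p]^k$ and signs $\varepsilon\in\{\pm1\}^k$, and let $\varepsilon^U=\prod_{a\in U}\varepsilon_a$. Fourier expansion on the cube gives
$$\mathrm{ReLU}(w_1^\top x)=\mathrm{ReLU}\Big(k^{-1/2}\sum_a\varepsilon_as^a_{J_a}\Big)=\sum_{U\subseteq[k]}\gamma_{|U|}\,\varepsilon^Us^U_{J_U}.$$
A ReLU is a linear function plus an even one, so $\gamma_j=0$ for odd $j\ge3$. The second difference of $i\mapsto\max\{0,2i-k\}$ is supported at one point, which gives $|\gamma_k|=2^{1-k}k^{-1/2}\binom{k-2}{k/2-1}\ne0$.

Let $\chi$ list the multilinear monomials of degree at most $2\ell-2$ in the signs of $w$, so $n_\chi\le Cp^{2\ell-2}$. Then $\tau$ is the part of the sum with $|U|\ge2\ell$ and $|U|$ even. Apply Lemma 5 to these sets and to one further copy of $[k]$. Set aside the output for that copy as $\mathcal T_*$. We have $\theta_U^2\asymp p^{-|U|/2-\eta/2}$.

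*Step 2: generating data.* Draw $T$ inputs and all weights other than $w_1$. Overwhelmingly, no entry of $\mathcal T_U$ is needed by more than $L_U=\lceil(1+Tp^{-|U|})\ln^2p\rceil$ inputs.

An observation $\mathcal N(\mu,1)$ can be split into $L$ independent observations $\mathcal N(\mu,L)$. To do so, add $\sqrt L(\zeta_i-\bar\zeta)$, where $\zeta_1,\ldots,\zeta_L$ are fresh standard Gaussians with average $\bar\zeta$. This is Gaussian cloning (Brennan et al., 2018). We thus obtain every $\tau(w_1,X_t)$ with independent Gaussian noise of known variance at most
$$C\max_UL_U/\theta_U^2\le p^{\eta/2+o(1)}\max_U\big(p^{|U|/2}+Tp^{-|U|/2}\big)\le Np^{-\eta/2+o(1)}.$$
By Lemma 3, $\max_t\kappa(X_t)^2\le p^{\eta/4}/N$ with probability $1-o(1)$. Multiply observation $t$ by $\kappa(X_t)$, add $f^0(X_t)$, and add noise to raise the variance to $\sigma^2$. If either high-probability condition fails, answer "null".

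Under the alternative, we have produced data from $f^{\rm lin}=f^0+\kappa\,\tau(w_1,\cdot)$, up to total variation $o(1)$. Run the agent on it to obtain $\hat f$.

*Step 3: the agent's error is nearly orthogonal to the planted neuron.* Lemmas 2 and 3 give
$$\mathbb E\|f^{\rm lin}-\tilde f\|^2\le C(n_\chi N^{-2}+N^{-3/2})=o(1/T).\tag{3}$$
Also $n_\chi d/N\to0$. Hence the weights of $\tilde f$ and the simulated data are jointly within total variation $o(1)$ of the true model. In particular, $e=\hat f-\tilde f$ satisfies $\|e\|=O_{\mathbb P}(p^{-\eta})$.

Let $\varphi_1(x)=\varepsilon^{[k]}s^{[k]}_J$, and define $\varphi_i$ likewise from the signs of $w_i$. These functions have norm one, and $\mathbb E\langle\varphi_i,\varphi_j\rangle^2=p^{-k}$ for $i\ne j$. Their Gram matrix therefore has norm at most $1+O_{\mathbb P}(Np^{-k/2})=O_{\mathbb P}(p^\eta)$. It follows that $\sum_i\langle e,\varphi_i\rangle^2=O_{\mathbb P}(p^{-\eta})$. In the true model the neurons are exchangeable, so
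$$\langle e,\varphi_1\rangle=o_{\mathbb P}(N^{-1/2}).\tag{4}$$

*Step 4: the planted neuron survives the later layers.* Let $\xi=\sqrt N\langle\kappa\,\tau(w_1,\cdot),\varphi_1\rangle$. For every $x$, we have $\mathbb E_s[\tau(w_1,x)\varphi_1(x)]=\gamma_k$. Lemma 3 then gives $\mathbb E[\xi\sqrt N\bar\kappa]=2^{1-K}\gamma_k$. Thus $\mathbb E\xi^2\ge c$, while $\mathbb E\xi^4\le C$. By the Paley–Zygmund inequality, $|\xi|\ge c$ with probability at least $c$.

The test knows the function $\hat f-f^0=\kappa\,\tau(w_1,\cdot)+e+(\tilde f-f^{\rm lin})$. By (3) and (4), with probability bounded away from zero,
$$|\langle\hat f-f^0,\varphi_1\rangle|\ge cN^{-1/2},\qquad\|\hat f-f^0\|\le Cp^{-\eta}.\tag{5}$$

*Step 5: the test.* By enumeration, compute the tensor $S_J=\mathbb E_\varepsilon[\varepsilon^{[k]}(\hat f-f^0)(J,\varepsilon)]$. Answer "alternative" if $S\ne0$ and $|\langle S,\mathcal T_*\rangle|/\|S\|>\ln p$.

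The noise in $\mathcal T_*$ is independent of $S$. Given $S$ and $s$, the ratio $\langle S,\mathcal T_*\rangle/\|S\|$ is Gaussian with variance one. Under the null its mean is zero. Under the alternative, on the event (5), its mean has magnitude
$$\theta_{[k]}\frac{|\langle S,s^{[k]}\rangle|}{\|S\|}\overset{(a)}\ge\theta_{[k]}\,p^{k/2}\frac{|\langle\hat f-f^0,\varphi_1\rangle|}{\|\hat f-f^0\|}\overset{(b)}\ge cp^{\eta/4},$$
where $(a)$ follows from $\|S\|\le p^{k/2}\|\hat f-f^0\|$ and $(b)$ follows from (5). The test has advantage bounded away from zero, contradicting Conjecture 4. ∎

Here $P\asymp p^{3\ell-1+\eta}$. For large $\ell$, the two sample sizes are therefore arbitrarily close in exponent to $P^{4/3}$ and $P$. Intuitively, an agent that generalizes must estimate the planted neuron on unseen inputs, and that estimate is accurate enough to carry the spiked tensor across its computational threshold.

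## 5 The Gaussian Environment

### 5.1 Spherical Harmonics

We recall standard facts (Atkinson and Han, 2012; Ghorbani et al., 2021). Let $\mathcal H_j$ be the space of traceless symmetric tensors of order $j$. It is irreducible under the orthogonal group and has dimension $n_j\asymp d^j$. Let $\Pi_j$ be the orthogonal projection onto it.

For unit $w$, let $\pi_j=\|\Pi_jw^{\otimes j}\|$ and $\psi_j(w)=\Pi_jw^{\otimes j}/\pi_j$. The coordinates of $\sqrt{n_j}\psi_j$ form an orthonormal basis of the harmonics of degree $j$. Moreover, $\langle\psi_j(w),\psi_j(w')\rangle=Q_j(w^\top w')$ for a Gegenbauer polynomial $Q_j$.

Laplace's formula states that $Q_j(\rho)=\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,\zeta)^j$, where $\zeta$ is one coordinate of a uniform point on $\mathbb S^{d-2}$. It implies
$$|Q_j(\rho)|\le C_m(\rho^2+1/d)^{m/2}\qquad\text{for all }j\ge m.\tag{6}$$
For a symmetric tensor $h$ of fixed order $j$,
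$$\|h-\Pi_jh\|\le C\|\mathrm{tr}\,h\|/\sqrt d.\tag{7}$$
To see this, view tensors as homogeneous polynomials. Up to constants, the trace is the Laplacian, and its adjoint is multiplication by $\|x\|^2$. Their commutator is at least $2d$, so the nonzero singular values of the trace are at least $c\sqrt d$. In particular, $\pi_j=1-O(1/d)$.

Write $x=\varrho\sqrt d\,\hat x$ with $\|\hat x\|=1$. Then
$$\mathrm{ReLU}(w^\top x)=\varrho\sum_jc_{j,d}\sqrt{n_j}\,Q_j(w^\top\hat x),\qquad\sum_jc_{j,d}^2=\tfrac12.$$
The coefficients vanish for odd $j\ge3$. They converge to the normalized Hermite coefficients $c_j$ of the ReLU, which are nonzero for $j=1$ and all even $j$. Consequently,
$$f(x)=\varrho\sum_jc_{j,d}\sqrt{n_j}\,\langle\Theta_j,\psi_j(\hat x)\rangle,\qquad\Theta_j=N^{-1/2}\sum_ib_i\psi_j(w_i).\tag{8}$$
We have $\mathbb E\|\Theta_j\|^2=1$. Substituting estimates $\hat\Theta_j$ in (8) incurs error $\sum_jc_{j,d}^2\,\mathbb E\|\hat\Theta_j-\Theta_j\|^2$.

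Given $\ell\ge1$, we henceforth let $\chi$ list the harmonics of degree at most $\max\{1,2\ell-2\}$. The tail $\tau$ then consists of the even degrees $j\ge2\ell$.

### 5.2 A Lower Bound for Low-Degree Agents

We work in the estimation framework of Schramm and Wein (2022). Like Wein (2023) and Sohn and Wein (2025), we test against orthogonal functions of the latent variables. Here these functions show that the other neurons act as noise at low frequencies.

Fix $D\ge2$ and condition on the inputs. Let $\tau_t(w)=\tau(w,X_t)/\sigma$, and define
$$\phi(w)=(\chi(w),\tau_1(w),\ldots,\tau_T(w)),\qquad V^{(l)}=N^{-1/2}\sum_{i>l}b_i\phi(w_i)+(0,Z),$$
where $Z=(Z_1,\ldots,Z_T)$. The labels are linear in $V^{(0)}$. It thus suffices to study polynomials $\Phi(V^{(0)})$ of degree at most $D$. Call the last $T$ coordinates $y_1,\ldots,y_T$.

For a homogeneous differential operator with constant coefficients, $\|\cdot\|$ denotes the Euclidean norm of its symmetric coefficient tensor. This norm is submultiplicative. Define
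$$\partial_w=\langle\phi(w),\nabla\rangle,\qquad\Delta=\mathbb E_w\partial_w^2,\qquad v_t=\mathbb E_w\tau_t(w)^2,\qquad\Delta_0=\sum_tv_t\partial_{y_t}^2,$$
$$e^{z\partial_w-z^2\Delta_0/2}=\sum_mz^mH_m(w),\qquad\bar H_m=\mathbb E_wH_m(w),\qquad\tilde H_m=\mathbb E_w[\tau(w,X_0)H_m(w)].$$
Note that $\Delta_0=\Delta-2\bar H_2$ and $\tilde H_0=0$. Finally, let
$$\Gamma=d^{\ell-1}+\sqrt d+Td^{-\ell}+\sqrt{T/d}+T^{1/3}.$$

**Lemma 7 (centered moments of a neuron).** *For $1\le m\le D$, with expectations over the inputs,*
$$\mathbb E\|\bar H_m\|^2\le(D^C\Gamma)^m,\qquad\mathbb E\|\tilde H_m\|^2\le d^{-\ell}(D^C\Gamma)^m.$$

**Proof.** Fix $w,w'$ and let $\xi=1+d(w^\top w')^2$. Let $\mathrm{He}_j(y;v)=\mathbb E(y+\mathrm i\sqrt v\,G)^j$ for standard Gaussian $G$, and let
$$\mu_j=\mathbb E_{X_1}\big[\mathrm{He}_j(\tau_1(w);v_1)\,\mathrm{He}_j(\tau_1(w');v_1)\big].$$
Distinct monomials $\partial^\iota$ are orthogonal, with squared norm $\iota!/|\iota|!$. Since the inputs are independent, as formal power series,
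$$\sum_mm!\,z^m\,\mathbb E\langle H_m(w),H_m(w')\rangle=e^{z\langle\chi(w),\chi(w')\rangle}\Big(1+\sum_{j\ge1}\frac{\mu_jz^j}{j!}\Big)^T.$$
We bound the ingredients in turn.

- By (6), $|\langle\chi(w),\chi(w')\rangle|\le C(d^{\ell-1}+\sqrt d)\xi^\ell$.
- Also by (6), $|\mu_1|=\sigma^{-2}|\sum_{j\ge2\ell}c_{j,d}^2Q_j(w^\top w')|\le C(\xi/d)^\ell$.
- The quantity $\tau_1(w)^2-v_1$ is $\varrho^2$ times an even, centered function of $w^\top\hat X_1$ with bounded $L^2$ norm. Its harmonics have degree at least two, so $|\mu_2|\le C\xi/d$.
- Since $|\tau|\le C\varrho(1+d(w^\top\hat x)^2)^\ell$, we have $|\mu_j|\le(Cj)^{Cj}$.

For $u=D^C\Gamma\xi^\ell$, it follows that $|\langle\chi(w),\chi(w')\rangle|\le u$ and $T|\mu_j|\le u^j$ for all $j\le D$. Up to order $D$, the series is dominated by $\exp(2(e^{uz}-1))$, whose $m$th coefficient is at most $e^4u^m$. Averaging over independent $w,w'$ with $\mathbb E\xi^q\le(Cq)^q$ gives the first claim. For the second, averaging over $X_0$ contributes the further factor $\sigma^2\mu_1$. ∎

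Let $\Lambda=C_0D^3$ for a large constant $C_0$. Consider representations $\mathcal A=\sum_{m,j}\mathcal A_{m,j}\Delta^j$ that are valid on polynomials of degree at most $D$, with $\mathcal A_{m,j}$ homogeneous of order $m$. Define
$$\|\mathcal A\|_*=\inf\sum_{m,j}\Lambda^m(\Lambda^2\sqrt N)^j\|\mathcal A_{m,j}\|.$$
This is again submultiplicative. Averaging over one additional neuron is the operator $\mathcal M=\mathbb E\,e^{b\partial_w/\sqrt N}$. Write $\langle\mathcal A\rangle_l=\mathbb E[(\mathcal A\Phi)(V^{(l)})]$.

**Lemma 8 (neurons act as noise).** *Fix the inputs. Suppose $N\ge D$, $\|\mathcal M-1\|_*\le D^{-3/2}/4$, and $\mathbb E\Phi(V^{(0)})^2\le1$. Then $|\langle\mathcal A\rangle_l|\le2\|\mathcal A\|_*$ for all $\mathcal A$ and $0\le l\le D$.*

**Proof.** Let $h_n$ be the orthonormal Hermite polynomials. For $e\in\{1,2\}$ and neuron $a$, set
$$\omega_e(a)=\lambda_a^{-e}\sum_{n\le D}h_n^{(e)}(0)\,h_n(g_a).$$
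Then $\mathbb E[\omega_e(a)R(b_a)]=R^{(e)}(0)$ for every polynomial $R$ of degree at most $D$. This and parity show that $1,\omega_1,\omega_2$ are orthogonal. Since $h_n'=\sqrt n\,h_{n-1}$ and $|h_n(0)|\le1$, we have $\mathbb E\omega_e^2\le CD^3$.

First let $\mathcal A$ be homogeneous of order $m$, with exactly $i$ derivatives in the $\chi$ coordinates, and let $m+2j\le D$. Write $\mathcal A=\langle S,\nabla_\chi^{\otimes i}\otimes\nabla_y^{\otimes(m-i)}\rangle$, with $S$ symmetric within each group. Then $\|S\|^2=\binom mi\|\mathcal A\|^2$. For disjoint $I,I'\subseteq[N]$ of sizes $i,j$, define
$$h_{I,I'}=\prod_{a\in I}\omega_1(a)\prod_{a\in I'}\omega_2(a)\ \Big\langle S,\bigotimes_{a\in I}\chi(w_a)\otimes\mathrm{He}_{m-i}(Z)\Big\rangle,$$
where $\mathrm{He}_{m-i}(Z)$ is the Hermite tensor. There are at least $(N/D)^{i+j}$ such functions. They are orthogonal, and each has squared norm at most $(CD^3)^{i+j}(2D)^m\|\mathcal A\|^2$.

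Integrate one of them against $\Phi(V^{(0)})$. Since $\mathbb E[\chi\phi^\top]$ is the projection onto the $\chi$ coordinates, each neuron in $I$ is deleted and replaced by $N^{-1/2}\nabla_\chi$. Each neuron in $I'$ is deleted and replaced by $\Delta/N$. Gaussian integration by parts handles $Z$. Hence
$$\mathbb E[h_{I,I'}\Phi(V^{(0)})]=N^{-i/2-j}\langle\mathcal A\Delta^j\rangle_{i+j}.$$
Bessel's inequality now gives, for large $C_0$,
$$|\langle\mathcal A\Delta^j\rangle_{i+j}|\le(\Lambda/2)^m(\Lambda^2\sqrt N)^j\|\mathcal A\|.\tag{9}$$

Let $B$ be the least constant such that $|\langle\mathcal A\rangle_l|\le B\|\mathcal A\|_*$ for all $\mathcal A$ and $l\le D$. It is finite, since only finitely many triples $(m,j,l)$ contribute. We have $\langle\mathcal A\rangle_l-\langle\mathcal A\rangle_{l+1}=\langle(\mathcal M-1)\mathcal A\rangle_{l+1}$. So changing $l$ within $[0,D]$ costs at most $DB\|\mathcal M-1\|_*\|\mathcal A\|_*$.

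Split a general operator of order $m$ into its $m+1$ orthogonal parts according to $i$. For each part, move to $l=i+j$ and apply (9). Since $2^{-m}\sqrt{m+1}\le1$, we obtain
$$B\le1+D\sqrt{D+1}\,\|\mathcal M-1\|_*B\le1+B/2.\qquad∎$$

**Theorem 9 (low-degree error bound).** *For fixed $\ell\ge1$ and all $D\ge2$, every agent of degree $D$ in the Gaussian environment has*
$$\mathcal L\ge\sum_{j\ge2\ell}c_{j,d}^2-D^C\Big(\frac{\Gamma}{\min\{N,d^\ell\}}\Big)^{1/4}.$$

**Proof.** We may assume that the ratio in the statement is at most $D^{-C'}$ for a large $C'$, since the claim is otherwise trivial. In particular, $N\ge D$. Let $\nu=\sqrt{\Gamma/N}$. Call the training inputs *good* if $\|\bar H_m\|\le(\nu N)^{m/2}$ for $1\le m\le D$. By Lemma 7 and Markov's inequality, this fails with probability at most $D^C\nu$.

For good inputs, $\|\Delta_0\|_*\le\Lambda^2(\sqrt N+2\nu N)\le3\Lambda^2\nu N$. Also $\mathbb E|b|^q\le(Cq)^q$. Therefore
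$$\mathcal M=\sum_{m+2j\le D}\frac{\mathbb E\,b^{m+2j}}{N^{m/2+j}}\,\frac{\Delta_0^j}{2^jj!}\,\bar H_m$$
satisfies $\|\mathcal M-1\|_*\le D^C\sqrt\nu$, and Lemma 8 applies.

Let $t_0=N^{-1/2}\sum_ib_i\tau(w_i,X_0)$ be the tail of $f(X_0)$. By exchangeability, the expectation of $t_0\Phi(V^{(0)})$ given the inputs is $\langle\mathcal Q\rangle_1$, where
$$\mathcal Q=\sqrt N\sum_{m\ge1,\ m+2j\le D}\frac{\mathbb E\,b^{m+2j+1}}{N^{m/2+j}}\,\frac{\Delta_0^j}{2^jj!}\,\tilde H_m.$$
By Lemma 7, the $L^2$ norm of $\|\mathcal Q\|_*\mathbf 1_{\rm good}$ is at most
$$\sum_{m\ge1}D^{Cm}N^{(1-m)/2}\Gamma^{m/2}d^{-\ell/2}\le D^C\sqrt{\Gamma/d^\ell}.$$
On the remaining inputs we use Cauchy–Schwarz, noting that $t_0$ is independent of the training inputs. Altogether,
$$|\mathbb E[t_0\Phi]|\le D^C\big(\sqrt{\Gamma/d^\ell}+\sqrt\nu\big)\sqrt{\mathbb E\Phi^2}.$$
We may assume $\mathcal L\le1/2$, and hence $\mathbb E\Phi^2\le2$. The result follows from
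$$\mathcal L\ge2\mathbb E[t_0(f(X_0)-\Phi)]-\mathbb Et_0^2=\sum_{j\ge2\ell}c_{j,d}^2-2\mathbb E[t_0\Phi].\qquad∎$$

### 5.3 An Efficient Agent that Extrapolates Moments

From here on, $N=\lceil d^\alpha\rceil$ and $T=\lceil d^\beta\rceil$. In this subsection, $\alpha>1$ is not an integer and $r=\lceil\alpha\rceil$. Write $A\approx A'$ if $\|A-A'\|\le d^{-c}$ overwhelmingly for some $c>0$. Define operators on $\mathcal H_s$ by
$$M_{s,m}=\sum_ib_i^m\,\psi_s(w_i)\psi_s(w_i)^\top.$$
Our agent estimates $M_{r,1}$ and computes the higher frequencies of $f$ from it, without locating any neuron. Lifting a tensor to higher order by symmetrization is an idea of Hopkins et al. (2019). The next two lemmas are proved in Appendix A.

**Lemma 10 (one moment from data).** *If $\beta>\alpha+r$, there is an efficiently computable $\hat M$, linear in the labels, with $\hat M\approx M_{r,1}$.*

**Lemma 11 (near orthogonality).** *Let $U_1,\ldots,U_N$ be iid matrices of polynomial size with $\|U_i\|\le1$, $N\|\mathbb EU_iU_i^\top\|\le d^{-c}$, and $U_1^\top U_2\approx0$. Then $U=[U_1\cdots U_N]$ satisfies $U^\top U\approx\mathrm{diag}(U_i^\top U_i)$.*

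Note that $\mathcal H_{s+1}\subset\mathcal H_s\otimes\mathbb R^d$. For an operator $A$ on $\mathcal H_s$, let $\mathsf L(A)$ be the compression of $A\otimes I_d$ to $\mathcal H_{s+1}$. The map $\mathsf L$ does not increase operator norms.

**Lemma 12 (moment extrapolation).** *For fixed $s\ge r$ and $m,m'\ge1$, the norm of $M_{s,m}$ is overwhelmingly polylogarithmic, $M_{s,m}M_{s,m'}\approx M_{s,m+m'}$, and*
$$(s+1)\,\mathsf L(M_{s,m})\,\mathsf L(M_{s,m'})-\mathsf L(M_{s,m+m'})\approx s\,M_{s+1,m+m'}.$$

**Proof.** Overwhelmingly, $|b_i|\le\ln d$ and $|w_i^\top w_j|\le d^{-1/3}$ for all $i\ne j$. The first two claims follow from (6) and Lemma 11 with $U_i=\psi_s(w_i)$.

For the third, let $U_iv=\Pi_{s+1}(\psi_s(w_i)\otimes v)$. Then $\mathsf L(M_{s,m})=\sum_ib_i^mU_iU_i^\top$ and $\mathbb EU_iU_i^\top=I/n_s$. By (7), $U_i$ is within $O(d^{-1/2})$ of the map $v\mapsto\mathrm{Sym}(w_i^{\otimes s}\otimes v)$. With $\rho=w_i^\top w_j$, this gives
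$$U_i^\top U_j=\frac{\rho^sI+s\rho^{s-1}w_jw_i^\top}{s+1}+O(d^{-1/2}).$$
Since $s\ge2$, Lemma 11 applies and yields
$$(s+1)\,\mathsf L(M_{s,m})\,\mathsf L(M_{s,m'})\approx\sum_ib_i^{m+m'}U_i(I+sw_iw_i^\top)U_i^\top.$$
Finally, $U_iw_i=(\pi_{s+1}/\pi_s)\psi_{s+1}(w_i)$ and $\pi_{s+1}/\pi_s=1+O(1/d)$. ∎

### 5.4 The Learning Curve

**Theorem 13 (sharp threshold for the Gaussian environment).** *Fix non-integers $\alpha,\beta>1$.*

1. *If $\beta>\alpha+1$, the error of the optimal agent tends to zero.*
2. *If $\beta<\alpha+\lceil\alpha\rceil$, there is $c>0$ such that, for all $1\le D\le d^c$, the least error among agents of degree $D$ tends to $\sum_{j>\beta}c_j^2>0$. Kernel ridge regression attains this limit.*
3. *If $\beta>\alpha+\lceil\alpha\rceil$, then for every fixed $\epsilon>0$, an efficient agent of constant degree has $\mathcal L\le\epsilon$ for all large $d$.*

**Proof.** Part 1 follows from Lemma 1. Let $r=\lceil\alpha\rceil$.

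For part 2, take $\ell=\lceil\beta/2\rceil\le r$. The terms of $\Gamma$ have exponents $\ell-1$, $1/2$, $\beta-\ell$, $(\beta-1)/2$, and $\beta/3$. All are below $\ell$. They are also below $\alpha$. For the last two, use $\beta<2\alpha+1$. For $\beta-\ell$, use the hypothesis if $\ell=r$, and $\beta-\ell<\ell\le r-1$ otherwise. Theorem 9 gives the lower bound.

For the upper bound, take each $j<\beta$ with $c_j\ne0$ and set
$$\hat\Theta_j=\frac{\sqrt{n_j}}{c_{j,d}\,T}\sum_t\varrho_tY_t\,\psi_j(\hat X_t).\tag{10}$$
Given $f$, this is unbiased, and its mean squared error is $O(n_j/T)=o(1)$. The resulting agent has degree one. The best agent of degree one is ridge regression with kernel $\mathbb E[f(x)f(x')]$ and ridge $\sigma^2$.

For part 3, we have $\beta>2r-1$, so (10) handles the degrees below $2r$. By (8), it remains to estimate $\Theta_{2s}$ to arbitrarily small fixed error for each fixed $s\ge r$.

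Let $m_0=2^{s-r}$. By Lemmas 10 and 12 and induction on $s$, for each $m\ge m_0$ there is an efficiently computable $\hat M_{s,m}\approx M_{s,m}$ of constant degree in the labels. We now convert this to a Frobenius bound. Let $E=\hat M_{s,m_0}-M_{s,m_0}$, and choose a constant $q$ such that $\|E\|^q\le d^{-s}$ overwhelmingly. For $m\ge m_1=(q+1)m_0$, let
$$\tilde M_{s,m}=\hat M_{s,m_0}^{\,q}\hat M_{s,m-qm_0}\approx M_{s,m}.$$
In the expansion of $(M_{s,m_0}+E)^q$, every term other than $E^q$ has rank at most $N$. Hence $\tilde M_{s,m}-M_{s,m}-E^q\hat M_{s,m-qm_0}$ has rank at most $2^qN$, and overwhelmingly has norm $o(1)$. The term involving $E^q$ has Frobenius norm $o(1)$. All fourth moments are polynomial in $d$, so the exceptional events are negligible, and
$$\mathbb E\|\tilde M_{s,m}-M_{s,m}\|_F^2=o(N).$$

Polynomials are dense in $L^2(t^{2m_1}e^{-t^2/2}dt)$, which contains $t^{1-m_1}$. So there is a polynomial $R(t)=\sum_{m\ge m_1}R_mt^m$ with $\mathbb E(R(G)-G)^2\le\epsilon$ for standard Gaussian $G$. Viewing matrices as tensors of order $2s$, set
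$$\hat\Theta_{2s}=\frac{\pi_s^2}{\pi_{2s}\sqrt N}\,\Pi_{2s}\sum_mR_m\tilde M_{s,m}.$$
Since $\Pi_{2s}(\psi_s\otimes\psi_s)=(\pi_{2s}/\pi_s^2)\psi_{2s}$, this equals $N^{-1/2}\sum_iR(b_i)\psi_{2s}(w_i)$ up to $o(1)$ in mean square. The summands are independent and centered. Therefore
$$\mathbb E\|\hat\Theta_{2s}-\Theta_{2s}\|^2=\mathbb E(R(b_1)-b_1)^2+o(1)\le\epsilon+o(1).$$
Truncating (8) at a large fixed degree completes the proof. ∎

The curve in part 2 is the kernel staircase of Ghorbani et al. (2021). The theorem says that nonlinear processing of the labels, up to degree $d^c$, does not improve on it until $T$ reaches $Nd^{\lceil\alpha\rceil}$. That sample size lies between $N^2$ and $N^2d$.

### 5.5 Arbitrary Efficient Agents

With Gaussian inputs, the tail has infinitely many frequencies, and we do not know how to generate it from tensor PCA. Lemma 2 still reduces the question to one about a single neuron.

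**Conjecture 14 (a faint neuron is hard to find).** *Fix $\ell\ge2$, and let $w$ be uniform on the sphere. Suppose $T$ is polynomial in $d$, $Ta^2\le d^{\ell-\Omega(1)}$, and $Ta^4\le d^{-\Omega(1)}$. From $T$ samples $(X_t,\,a\tau(w,X_t)+Z_t)$, every polynomial-time algorithm has probability $o(1)$ of producing a list that contains a unit vector $v$ with $|v^\top w|\ge1/2$.*

This is the spherical single-index threshold of Joshi et al. (2025), specialized to a link whose harmonics below degree $2\ell$ enter only at second order in $a$.

**Theorem 15 (efficient agents with Gaussian inputs).** *Assume Conjecture 14. Fix an integer $\ell\ge2$, $\alpha\ge3\ell-2$, $\beta>0$, and $\delta>0$. For all large $d$, every efficient agent in the Gaussian environment has*
$$\mathcal L\ge c\min\big\{1,\ (Nd^{\ell-\delta}/T)^{3/2}\big\}.$$

The proof is in Appendix B. Whenever $\alpha+1<\beta<\alpha+3\ell-2$ and $\delta$ is small, this bound exceeds the optimal error by a power of $d$. With the largest admissible $\ell$, that range extends beyond $T=N^2/d^3$.

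## 6 Closing Remarks

We have shown that averaging over independent weights does not remove the computational obstacles to learning a neural network. Under the tensor PCA conjecture, the information-theoretic sample complexity cannot be attained efficiently in general, at any fixed depth. For wide Gaussian networks, we located the low-degree threshold and gave an efficient agent that meets it.

Our lower bounds require a first layer that is polynomially wider than the input. They leave open deep networks of equal widths and the Dirichlet prior of Jeon et al. Being asymptotic, they do not conflict with experiments at small scale. We also do not know whether the exponent $4/3$ in Theorem 6 can be raised to $2$, the value suggested by Theorem 13.

## Appendix A. Proofs of the random matrix lemmas

We use three inequalities for $n\times n$ matrices (Tropp, 2015).

- **Bernstein.** For independent centered symmetric $S_i$ with $\|S_i\|\le L$ and $\|\sum\mathbb ES_i^2\|\le v$, we have $\mathbb P(\|\sum S_i\|\ge t)\le2n\exp(-t^2/(2v+2Lt/3))$.
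- **Chernoff.** For independent $0\preceq S_i\preceq LI$ with $\|\sum\mathbb ES_i\|\le\mu$, and $t\ge e\mu$, we have $\mathbb P(\|\sum S_i\|\ge t)\le n(e\mu/t)^{t/L}$.
- **Gaussian series.** If $\|\sum A_aA_a^\top\|$ and $\|\sum A_a^\top A_a\|$ are at most $v$ and $z$ is standard Gaussian, then $\mathbb E\|\sum z_aA_a\|\le\sqrt{2v\ln(2n)}$.

**Proof of Lemma 10.** The entries of $\Psi(w)=\psi_r(w)\psi_r(w)^\top$ are even polynomials of degree $2r$. Let $\Psi_0,\Psi_2,\ldots,\Psi_{2r}$ be its harmonic components, and set
$$\Omega(u)=\sum_j\frac{\sqrt{n_j}}{c_{j,d}}\Psi_j(u),\qquad\hat M=\frac{\sqrt N}T\sum_t\varrho_tY_t\,\Omega(\hat X_t).$$
The harmonic expansion of the ReLU gives $\mathbb E[\varrho\,\mathrm{ReLU}(w^\top X)\Omega(\hat X)]=\Psi(w)$. So, given the weights, $\hat M$ has mean $M_{r,1}$.

By rotation equivariance, $\|\Omega(u)\|_F$ does not depend on $u$. Since $\sum_j\mathbb E\|\Psi_j\|_F^2=1$, it is at most $Cd^r$. By irreducibility, $\mathbb E\Omega^2$ is a multiple of the identity, so its norm is at most $Cd^{2r}/n_r\le Cd^r$.

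The $L^q$ norm of $\varrho_tY_t$ is at most $(Cq)^C$. Truncating it at $\ln^Cd$ overwhelmingly changes no sample and, by Markov's inequality, changes the conditional mean negligibly. Bernstein's inequality then gives, overwhelmingly,
$$\|\hat M-M_{r,1}\|\le(\ln d)^C\sqrt N\big(\sqrt{d^r/T}+d^r/T\big)\le d^{-c}.\qquad∎$$

**Proof of Lemma 11.** Chernoff's inequality bounds a sum by $(\mu+L)\ln^2d$ overwhelmingly. This remains true if the bound $L$ holds only overwhelmingly, because discarding oversized summands lowers the mean.

Choose $\nu=d^{-c}$ to bound $N\|\mathbb EU_iU_i^\top\|$ and, overwhelmingly, $\|U_1^\top U_2\|^2$. Fix disjoint sets $I,J$, and let $U_I,U_J$ be the corresponding concatenations. We apply the bound three times.

1. Summing $U_iU_i^\top$ over $i\in I$ gives $\|U_I\|^2\le\ln^Cd$.
2. Given $U_j$ with $j\in J$, summing $U_j^\top U_iU_i^\top U_j$ over $i\in I$ gives $\|U_I^\top U_j\|^2\le\nu\ln^Cd$.
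3. Given $U_I$, summing $U_I^\top U_jU_j^\top U_I$ over $j\in J$ gives $\|U_I^\top U_J\|^2\le\nu\ln^Cd$.

Now halve $[N]$ recursively. This writes $U^\top U-\mathrm{diag}(U_i^\top U_i)$ as a sum of $\lceil\log_2N\rceil$ block-diagonal matrices. Each block has norm $\|U_I^\top U_J\|$ for a pair of sibling sets $I,J$. A union bound completes the proof. ∎

## Appendix B. Proof of Theorem 15

Let $R^2=\min\{1,Nd^{\ell-\delta}/T\}$. Suppose that an efficient agent has $\mathcal L\le\epsilon R^3$ for infinitely many $d$, where $\epsilon$ is a small constant. We first extract neurons from $\hat f$, using the clipping and contraction method of Schramm and Steurer (2017). We then plant the unknown neuron.

*An orthogonal tensor.* Take a large even constant $s$ and let $n=d^s$. Since the pairwise overlaps of the $w_i$ are overwhelmingly at most $d^{-1/3}$, the vectors $w_i^{\otimes s}$ are overwhelmingly within $R^3/(dN)$ of orthonormal vectors $e_i\in\mathbb R^n$.

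The decomposition of symmetric tensors into irreducible parts gives $w^{\otimes3s}=\sum_jL_j\psi_j(w)$, over even $j\le3s$. Each $L_j$ is a multiple of an isometry and has norm at most one. So $\sum_ib_iw_i^{\otimes3s}=\sqrt N\sum_jL_j\Theta_j$. Estimate the $\Theta_j$ by Monte Carlo integration of $\hat f$ against the harmonics. By Bessel's inequality, this gives in polynomial time a tensor $A\in(\mathbb R^n)^{\otimes3}$ with
$$\mathbb E\Big\|A-\sum_ib_ie_i^{\otimes3}\Big\|^2\le C\epsilon R^3N.$$

*Clipping.* Clip the singular values of the flattening of $A$ along its first mode at $R$. Then do the same along the second mode, and call the result $\bar A$. The second step applies a contraction to the second mode, so both flattenings of $\bar A$ have norm at most $R$.

Each step is a projection onto a convex set, and is therefore 1-Lipschitz. Together they send $\sum_ib_ie_i^{\otimes3}$ to $\sum_i\bar b_ie_i^{\otimes3}$, where $\bar b_i$ is $b_i$ clipped to $[-R,R]$. Write $\bar A(z)$ for the contraction of the third mode with $z$. Then
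$$\mathbb E\sum_i\|\bar A(e_i)-\bar b_ie_ie_i^\top\|_F^2\le C\epsilon R^3N.$$
Call $i$ *bad* if its term exceeds $(R/100)^2$. The expected number of bad indices is at most $C\epsilon RN$.

*Contraction.* Suppose $i$ is not bad and $|b_i|\ge R$. Draw a standard Gaussian $z=\zeta e_i+z^\perp$, and let $L=\sqrt{2\ln(2n)}$. The Gaussian series bound and Jensen's inequality give $\mathbb E\|\bar A(z^\perp)\|\le RL$. With probability $n^{-O(1)}$, we have both $\zeta\ge200L$ and $\|\bar A(z^\perp)\|\le2RL$.

In that case, $\bar A(z)/\zeta$ is within $R/50$ of $\pm Re_ie_i^\top$. Its top left singular vector has absolute overlap at least $0.96$ with $e_i$. Reshape that vector into a $d\times d^{s-1}$ matrix. The top left singular vector of this matrix has absolute overlap at least $1/2$ with $w_i$. Polynomially many repetitions overwhelmingly produce a list that finds every such $w_i$.

We have $\mathbb P(R\le|b_1|\le2R)\ge cR$. By exchangeability, if $\epsilon$ is small, the list finds $w_1$ with probability at least $1/2$ conditioned on this event.

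*Planting.* Take an instance of Conjecture 14 with $a=2R/(\sigma\sqrt N)$. It satisfies $Ta^2\le Cd^{\ell-\delta}$ and $Ta^4\le Cd^{-\delta}$. Draw $b_1$ conditioned on $R\le|b_1|\le2R$, and draw the other neurons from the prior. Multiply each label by $b_1/(a\sqrt N)$, add $f^0(X_t)$, and raise the noise variance to $\sigma^2$. This produces data from $f^\tau$ with $w_1=w$.

By Lemma 2, the joint law of $w$ and this data is within total variation
$$CR\big(\sqrt{n_\chi/N}+\sqrt{n_\chi T}/N\big)=o(1)$$
of the conditioned true model, since $n_\chi\le Cd^{2\ell-2}$ and $\alpha\ge3\ell-2$. Running the agent and the extraction above finds $w$ with probability at least $1/2-o(1)$, contradicting Conjecture 14. ∎
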